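# Fixed or Changing: The Complexity of Next-Free Co-Safe LTL Tasks in Partially-Known Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study path planning for co-safe linear temporal logic (LTL) tasks in the partially-known transition systems of Zhao, Zhu, Feng and Yin. In these directed systems, taken here with positive weights, the successors of a region are fixed but are revealed only on arrival. Planning becomes cheap if one pretends that they may change at every visit. We determine the tasks for which this loses nothing. For every fixed task without the "next" operator, we then prove a dichotomy: either the cheap method is exact on all maps, or the problem is PSPACE-complete. This holds for feasibility and for optimal worst-case cost, with different boundaries. For the firefighting task of Zhao et al., feasibility is polynomial and the cost can be approximated within $O(n)$ on $n$ regions, but approximating the cost or the minimum regret within $n^{1-\varepsilon}$ is PSPACE-hard. Every integer $k\ge2$ is the exact cost-approximation threshold of some task, unless P = PSPACE.

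## 1 Introduction

Temporal logic is a standard language for robot missions. When the map is known, an optimal plan is found by graph search in the product of the map and a task automaton [1]. When the environment is non-deterministic, the search becomes a two-player game on the same product.

Zhao, Zhu, Feng and Yin [2] stress that a *partially-known* environment is a third case. The robot learns the successors of a region when it arrives there, and they never change afterwards. To exploit this, their planner records the observations in a knowledge-based arena, which is at least exponential in the number of unknown regions. They use this arena to minimize both regret and worst-case cost. Regret-based planning has since been extended to large robot teams [3].

In this paper, we ask *for which tasks it matters that the environment is fixed*. Consider a courier that must reach a goal, except that after crossing a spill it must reach a washing station instead:
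$$\phi_{\rm cour}=(\neg\mathsf{spill}\;U\;\mathsf{goal})\vee\Diamond(\mathsf{spill}\wedge\Diamond\mathsf{wash}).$$
The junction $v$ in Figure 1 has two possible layouts. In the first, the robot drives through the spill, comes back, and goes to the station. In the second, it goes to the goal. So the task can be guaranteed. A non-deterministic environment defeats the robot by showing the first layout and then the second.

```
 layout 1:  start --> v --> wash        layout 2:  start --> v --> goal
                     | ^
                     v |
                    spill
```
*Figure 1. A task that is feasible only because the layout cannot change.*

We show that what matters is how the remaining task can change between two visits to one region. This sorts tasks into four classes. For a fixed task without "next", on maps with $n$ regions, we prove the following.

| Class | Example | Feasibility | Optimal worst-case cost |
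|---|---|---|---|
| I | reach a goal, avoid obstacles | polynomial | polynomial |
| II | visit a place $k\ge2$ separate times | polynomial | PSPACE-hard within $2-\varepsilon$; constant factor if the task has no setbacks (Section 3) |
| III | firefighting task of [2] | polynomial | factor $O(n)$; PSPACE-hard within $n^{1-\varepsilon}$ |
| IV | courier task | PSPACE-complete | PSPACE-hard within any factor |

Every polynomial-time guarantee in the table is achieved by the ordinary non-deterministic game. The lower bounds on cost also give lower bounds on regret.

The closest earlier result is due to Marcinkowski and Truderung [4]. They call a strategy *persistent* if it repeats its first choice at each vertex, which is how a partially-known environment behaves. They prove that persistence does not weaken the opponent for positive conditions built from $\Diamond,\wedge,\vee$. We give the exact condition for co-safe tasks and add costs and lower bounds. The inclusion order on residual languages that we use governs memory in safety games [5,6]. Our stalling returns are failures of the progress-consistency of [6], adapted to state labels. The induction on the opponent's choices follows [7].

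Fixed and changing uncertainty are also known to differ in interval Markov models [8], and games with positional players are studied in [9]. PSPACE-hardness is known for competitive navigation without a map [10] and for regret against memoryless opponents [11]. We borrow the idea of storing a truth assignment in the explored part of a map. Those results concern particular objectives, whereas ours cover every next-free co-safe task, in the spirit of the language-by-language classification of simple-path queries [12].

Section 2 gives the model, and Section 3 defines the classes. Sections 4 and 5 contain the upper bounds, the lower bounds and the classification. Section 6 treats concrete tasks, and Section 7 concludes. Proofs are in the appendices.

## 2 Planning in Partially-Known Environments

### 2.1 Co-Safe LTL Specifications

Let $\Sigma=2^{\mathcal{AP}}$, and let $\phi$ be a satisfiable co-safe LTL (scLTL) formula. Its good prefixes form a regular language [13]. The minimal deterministic finite automaton (DFA) of this language has state set $Q$, initial state $q_0$, and one accepting state $q_F$, which is absorbing. We write $qu$ for the state reached from $q$ on the word $u$, and define
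$$G(q)=\{z\in\Sigma^*: qz=q_F\},\qquad q\preceq q'\iff G(q)\subseteq G(q').$$
This is a partial order with greatest element $q_F$, and $q\preceq q'$ implies $qu\preceq q'u$. Larger states are better for the agent. A state $q$ is *dead* if $G(q)=\emptyset$.

The task is *next-free* if $\phi$ does not use $\bigcirc$. Such formulae are invariant under repetition of letters [14], so
$$qcc=qc\qquad(q\in Q,\ c\in\Sigma).\tag{1}$$

### 2.2 Two Games on a Partially-Known System

Following [2], a *partially-known weighted transition system* (PK-WTS) is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$. It has $n=|X|$ states, an initial state $x_0$, weights $w$, and labels $L:X\to\Sigma$. We take the weights to be positive rationals.

Each $\Delta(x)$ is an explicitly listed, non-empty family of subsets of $X$, called *patterns*. A pattern may be empty. The state $x$ is *unknown* if $|\Delta(x)|>1$. We allow $x_0$ to be unknown, although it is known in all our hardness proofs.

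A *position* is a pair $(x,q)$ with $q=q_0s$ for some word $s$ ending in $L(x)$. If $q=q_F$, the play ends. Otherwise, the environment shows a pattern $o\in\Delta(x)$, and the agent picks $x'\in o$, pays $w(x,x')$ and moves to $(x',qL(x'))$. A play that never ends, or meets an empty pattern, costs $\infty$.

- In the *non-deterministic game*, the environment chooses freely.
- In the *partially-known game*, it must repeat the first pattern it showed at each state.

We denote the min-max costs by $J_{nd}(\mathbb T;x,q)$ and $J_{pk}(\mathbb T;x,q)$, and omit the position when it is $(x_0,q_0L(x_0))$. Clearly $J_{pk}\le J_{nd}$.

The plays of the second game are those that occur in some fixed environment $T\in\mathbb T$, that is, under one choice of pattern per state. Hence $J_{pk}(\mathbb T)$ is the optimal worst-case cost of [2]. We call $\mathbb T$ *feasible* if $J_{pk}(\mathbb T)<\infty$.

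We use two standard properties of the first game.

- **(P1)** The values and an optimal positional strategy are computable in polynomial time [15]. From a position of finite value, $J_{nd}$ strictly decreases along every play of this strategy, so the play has fewer than $n|Q|$ moves.
- **(P2)** If $q\preceq q'$, then $J_{nd}(\mathbb T;x,q')\le J_{nd}(\mathbb T;x,q)$, because the agent can make the same moves.

### 2.3 Problem Formulation

As in [2], the *minimum regret* of a feasible system is
$$R(\mathbb T)=\min_\xi\max_{T\in\mathbb T}\Big(\mathsf{cost}(\xi,T)-\min_{\xi'}\mathsf{cost}(\xi',T)\Big),$$
where $\xi,\xi'$ range over the strategies that complete the task in every $T\in\mathbb T$. To *approximate* a quantity $J$ *within* $\alpha$ is to output a value in $[J,\alpha J]$.

**Problem 1.** For each fixed task $\phi$, determine how far $J_{nd}$ can exceed $J_{pk}$. Determine also the complexity, given $\mathbb T$, of deciding feasibility and of computing or approximating $J_{pk}$.

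## 3 Returns of a Task

The two games differ only when the agent comes back to a state. The following definition lists what can happen to the task in the meantime.

**Definition 1 (Returns).** A *return* is a pair $(q,u)$ with $q=q_0s$, where $s$ and $u$ are non-empty words with the same last letter. It is

- *useful* if $qu\not\preceq q$ and $qu\ne q_F$;
- *crossing* if $q$ and $qu$ are incomparable;
- *stalling* if $q\prec qu$ and $qu^k\neq q_F$ for all $k$;
- a *setback* if $qu\prec q$ and $qu$ is not dead.

Intuitively, a useful return opens a new way to finish. A crossing return opens one way and closes another. A stalling return makes progress, but repeating it never completes the task. Both crossing and stalling returns are useful.

**Definition 2 (Classes).** A task is in

- *Class I* if it has no useful return;
- *Class II* if it has a useful return, but no crossing or stalling return;
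- *Class III* if it has a stalling return, but no crossing return;
- *Class IV* if it has a crossing return.

**Remark 1.** The class is computable in time polynomial in the DFA. The order $\preceq$ and the pairs $(q,qu)$ are found by graph search. A return with $q\prec qu$ is stalling exactly when $tu=t$ for some $t\neq q_F$ with $q\preceq t$. Indeed, such a $t$ bounds the increasing sequence $qu^k$, and conversely the limit of that sequence can serve as $t$. This is a reachability question in the square of the DFA.

## 4 Guarantees of the Non-Deterministic Game

### 4.1 Releasing One State at a Time

For a state $v$ and $o\in\Delta(v)$, let $\mathbb T_o$ be $\mathbb T$ with $\Delta(v)$ replaced by $\{o\}$. We first compare a changing state with a fixed one.

**Lemma 1.** *Let $(v,q)$ be a position with $M=\max_{o\in\Delta(v)}J_{nd}(\mathbb T_o;v,q)<\infty$. If $\phi$ has no crossing return, then $J_{nd}(\mathbb T;v,q)<\infty$. If $\phi$ has no useful return, then $J_{nd}(\mathbb T;v,q)\le M$.*

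Induction over the unknown states gives the first guarantee.

**Proposition 1.** *If $\phi$ has no useful return, then $J_{nd}(\mathbb T)=J_{pk}(\mathbb T)$. If $\phi$ has no crossing return, then $J_{nd}(\mathbb T)\le n|Q|\,J_{pk}(\mathbb T)$.*

### 4.2 Trading Progress for Cost

To get a bound independent of $n$, we let the agent pay for a change of pattern by giving up some progress.

Call $(x',p)$ a *descendant* of the position $(x,q)$ if $p=qu$ for some word $u$, possibly empty, such that $L(x)u$ ends in $L(x')$. This relation is transitive, and descendants are positions.

**Definition 3 (Credit Game).** Fix a rational $V>0$. The *credit game rooted at $(x,q)$* is played against the non-deterministic environment. The agent holds a credit and a *reference state* $p$, initially $q$.

- A move to $x'$ is paid from the credit and changes $p$ to $pL(x')$.
- While at a state $x'$, the agent may *drop* any number of times. A drop replaces $p$ by some $p'\prec p$ such that $(x',p')$ is a descendant of the root, and adds $V$ to the credit.

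The play ends when $p=q_F$. The agent loses if it meets an empty pattern or its credit becomes negative. It wins all other plays, including infinite ones.

The reference state is always $\preceq$ the true automaton state. The next two lemmas say that the agent can stay solvent, and that it cannot drop often without completing the task.

**Lemma 2.** *Suppose $\phi$ has no crossing return and no setback. If $b$ is rational and $J_{pk}(\mathbb T;x,q)\le b\le V$, then the agent wins the credit game rooted at $(x,q)$ with initial credit $b$.*

**Lemma 3.** *Suppose $\phi$ has no stalling return. There is a number $K$, depending only on $\phi$, such that every play has at most $K$ drops before the true automaton state becomes $q_F$.*

**Proposition 2.** *Suppose $\phi$ has no crossing return, no stalling return and no setback. Then $J_{nd}(\mathbb T)\le(K+1)J_{pk}(\mathbb T)$ for any $K$ as in Lemma 3.*

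## 5 Lower Bounds and the Classification

### 5.1 Ladders

We first build maps on which the two games differ. A *route* spelling a word is a path whose labels, after its starting state, form that word. Its inner states are new and have a single successor. An *exit* is a route that ends in a new state whose only pattern is empty. In patterns, we name a route in place of its first state after the start.

**Definition 4 (Ladder).** Let $m\ge1$. Take words $s,f_1,\dots,f_{m-1},u_1,\dots,u_m$ ending in the same letter $c$, and non-empty words $z_0,\dots,z_m$. The *ladder* has states $v_1,\dots,v_m$ labeled $c$, an initial path with trace $s$ ending at $v_1$, and

- for $i<m$, a route $F_i$ from $v_i$ to $v_{i+1}$ spelling $f_i$;
- for $i<m$, a route $B_i$ from $v_{i+1}$ to $v_i$ spelling $u_i$;
- a route $B_m$ from $v_m$ to itself spelling $u_m$;
- for $1\le i\le m$, an exit $Z_i$ from $v_i$ spelling $z_i$;
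- an exit $Z_0$ from $v_1$ spelling $z_0$.

Each $v_i$ has the two patterns
$$\mathsf{open}_i=\begin{cases}\{F_i,Z_i\}&i<m\\ \{B_m,Z_m\}&i=m,\end{cases}\qquad \mathsf{shut}_i=\begin{cases}\{Z_0\}&i=1\\ \{B_{i-1}\}&i>1.\end{cases}$$
The first edges of $B_1,\dots,B_m$ and $Z_0$ are *tolls*, of weight 1. All other edges have a small weight $\eta>0$.

Put $r_i=q_0sf_1\cdots f_{i-1}$ for $i\le m$, $r_{m+1}=r_m$, and $r=r_mu_m\cdots u_1$. The ladder is *valid* if
$$r_1z_0=q_F,\qquad r\ne q_F,\qquad r_iz_i\neq q_F=r_{i+1}u_iz_i\quad(1\le i\le m).\tag{2}$$
A valid ladder is *fatal* if also $rz_0\ne q_F$.

**Lemma 4.** *A valid ladder satisfies $J_{pk}\le1+2n\eta$ and $J_{nd}\ge m+1$. If it is fatal, then $J_{nd}=\infty$.*

Every useful return $(q,u)$, with $q=q_0s$ and last letter $c$, supplies ladders. Choose $z\in G(qu)\setminus G(q)$. Neither $q$ nor $qu$ is $q_F$, so the exit words below are non-empty.

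- **(L1)** The choice $m=1$, $u_1=u$, $z_1=z$, $z_0=uz$ is valid.
- **(L2)** If the return is crossing, taking instead $z_0\in G(q)\setminus G(qu)$ gives a fatal ladder.
- **(L3)** If the return is stalling and $\phi$ is next-free, take any $m$, with $f_i=c$, $u_i=u$, $z_i=z$ for $i\geq1$, and $z_0=uz$. By (1), every $r_i$ equals $q$. Since $r=qu^m\ne q_F$, the ladder is valid.

### 5.2 Locks

Next, we replace each $v_i$ by a gadget that acts as a fixed state if a given formula is true, and as a changing state otherwise. Let
$$\Psi=\mathsf Q_1y_1\cdots\mathsf Q_ly_l\,(D_1\vee\dots\vee D_h)$$
be a quantified Boolean formula, where each $D_j$ is a non-empty conjunction of literals. Deciding its truth is PSPACE-complete [16].

**Definition 5 (Locked Ladder).** The *lock* replacing $v_i$ has its own states $d_1,\dots,d_{l+1},e,t_1,\dots,t_h$, and one state for each literal. All are labeled $c$. Their patterns are
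$$\begin{aligned}
\Delta(d_j)&=\{\{y_j,\neg y_j\}\}&&\text{if }\mathsf Q_j=\exists,\\
\Delta(d_j)&=\{\{y_j\},\{\neg y_j\}\}&&\text{if }\mathsf Q_j=\forall,\\
\Delta(\ell)&=\{\mathsf{open}_i\cup\{d_{j+1}\},\ \mathsf{shut}_i\}&&\text{for }\ell\in\{y_j,\neg y_j\},\\
\Delta(d_{l+1})&=\{\mathsf{open}_i\},\\
\Delta(e)&=\{\{t_1,\dots,t_h\}\},\\
\Delta(t_j)&=\{\{\ell\}:\ell\in D_j\}.
\end{aligned}$$
The route $F_{i-1}$, or the initial path if $i=1$, now ends at $d_1$. The route $B_i$ ends at $e$. Edges that start a route keep their weights, and the other new edges have weight $\eta$.

For next-free tasks we can assume $|s|\ge2$ by (1), so the initial state is known.

**Proposition 3.** *Let $\phi$ be next-free, and lock a valid ladder with $\Psi$. If $\Psi$ is true, then $J_{pk}\le1+2n\eta$. If $\Psi$ is false, then $J_{pk}\ge m+1$, and $J_{pk}=\infty$ if the ladder is fatal.*

### 5.3 The Classification

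The first theorem compares the two games and allows the operator $\bigcirc$.

**Theorem 1.** *Let $\phi$ be a satisfiable scLTL task.*

1. *$J_{nd}=J_{pk}$ on every PK-WTS if and only if $\phi$ is in Class I.*
2. *$J_{nd}$ is finite on every feasible PK-WTS if and only if $\phi$ is not in Class IV.*

The second shows that, without $\bigcirc$, each failure of exactness makes the corresponding problem intractable.

**Theorem 2.** *Fix a satisfiable next-free scLTL task and $0<\varepsilon<1$.*

1. *Feasibility is polynomial in Classes I–III and PSPACE-complete in Class IV.*
2. *Deciding whether $J_{pk}$ is at most a given number is polynomial in Class I and PSPACE-complete in Classes II–IV.*
3. *In Class II, approximating $J_{pk}$ within $2-\varepsilon$ is PSPACE-hard. If the task has no setback, then $J_{nd}$ approximates it within a constant depending only on the task.*
4. *In Class III, approximating $J_{pk}$ within $n^{1-\varepsilon}$ is PSPACE-hard, and $J_{nd}$ approximates it within $n|Q|$.*

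**Corollary 1.** *Under the same assumptions, approximating the minimum regret of a feasible PK-WTS is PSPACE-hard within $2-\varepsilon$ in Class II, within $n^{1-\varepsilon}$ in Class III, and within $2^n$ in Class IV.*

**Remark 2.** These hardness results do not depend on empty patterns. By (1), each exit may end in a self-loop instead.

## 6 Case Study

### 6.1 Reach-Avoid, Firefighting and Courier Tasks

The DFA of $\neg\mathsf{obstacle}\;U\;\mathsf{goal}$ has only an initial state, a dead state and $q_F$. The task is in Class I, so its optimal worst-case plans need no knowledge-based arena.

The firefighting task of [2] is $(\neg\mathsf{fire}\;U\;\mathsf{extinguisher})\wedge\Diamond\mathsf{fire}$. Its four states form the chain
$$\text{dead}\prec\text{initial}\prec\text{equipped}\prec q_F,$$
so no return is crossing. The return given by the one-letter word $s=\emptyset$ and by $u=\{\mathsf{extinguisher}\}\,\emptyset$ is stalling. Hence the task is in Class III.

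For $\phi_{\rm cour}$, take $s=\emptyset$ and $u=\{\mathsf{spill}\}\,\emptyset$. The letter $\{\mathsf{goal}\}$ completes the task after $s$ but not after $su$, and $\{\mathsf{wash}\}$ does the opposite. Hence the task is in Class IV.

### 6.2 Repeated Visits

Let $\mathcal{AP}=\{a\}$, $\phi_1=\Diamond a$, and $\phi_{k+1}=\Diamond(a\wedge\Diamond(\neg a\wedge\phi_k))$. The task $\phi_k$ asks for $k$ separate visits to $a$. Here our bounds meet exactly.

**Proposition 4.** *For $k\ge2$, the task $\phi_k$ is in Class II and $J_{nd}\le kJ_{pk}$ on every PK-WTS. For $0<\varepsilon<1$, approximating $J_{pk}$ within $k-\varepsilon$ is PSPACE-hard.*

## 7 Conclusions

We characterized the co-safe tasks for which a partially-known environment can be treated as non-deterministic without loss. For next-free tasks, feasibility and exact worst-case cost are each either given by the non-deterministic game or PSPACE-complete.

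The picture for approximation has one gap. For Class II tasks with setbacks, we prove only hardness within $2-\varepsilon$ and an $O(n)$ guarantee. We also do not classify the complexity of tasks with "next" or of regret in Class I, and our lower bounds do not cover undirected maps.

## Appendix A. Proof of Lemma 1

Assume $q\ne q_F$. When the environment shows $o$ at $v$, the agent follows the optimal strategy of $\mathbb T_o$ until the play ends or comes back to $v$. This round is also a play of $\mathbb T_o$, so it costs at most $M$.

Suppose the round comes back at position $(v,qu)$. Then $(q,u)$ is a return, and (P1) gives
$$J_{nd}(\mathbb T_o;v,qu)<J_{nd}(\mathbb T_o;v,q).$$
By (P2), it follows that $qu\not\preceq q$.

If there is no useful return, then $qu=q_F$, and the play has ended at cost at most $M$.

If there is no crossing return, then $q\prec qu$. By (P2), the bound $M$ also holds at $(v,qu)$, so the agent can start another round. The automaton state increases strictly with each round, so the total cost is at most $|Q|M$. ∎

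## Appendix B. Proof of Proposition 1

We prove two claims for all positions $(x,q)$, by induction on the number of unknown states. Without useful returns, $J_{nd}=J_{pk}$. Without crossing returns, $J_{pk}<\infty$ implies $J_{nd}<\infty$.

Let $J_{pk}(\mathbb T;x,q)\le b<\infty$, and follow an optimal strategy of the partially-known game. The play is determined until the environment first has to choose at an unknown state. If the play ends before that, then $J_{nd}(\mathbb T;x,q)\le b$. Otherwise, it arrives at some cost $\gamma$ at a position $(v,q')$ with $v$ unknown. Whichever pattern is shown there stays fixed, so
$$J_{pk}(\mathbb T_o;v,q')\le b-\gamma\qquad\text{for all }o\in\Delta(v).\tag{3}$$
Each $\mathbb T_o$ has fewer unknown states. The induction hypothesis and Lemma 1 give both claims.

For the ratio, let $b=J_{pk}(\mathbb T)<\infty$. Form $\mathbb T'$ by deleting from every pattern of each $x$ the successors $x'$ with $w(x,x')>b$. An optimal strategy for $\mathbb T$ never uses these edges. The agent can follow it in $\mathbb T'$ by fixing one original pattern for each reduced pattern.

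So $\mathbb T'$ is feasible, and hence $J_{nd}(\mathbb T')<\infty$. By (P1), $J_{nd}(\mathbb T)\le J_{nd}(\mathbb T')\le n|Q|b$. ∎

## Appendix C. Proofs of Lemmas 2 and 3 and Proposition 2

**Lemma 2.** Choose a rational $\delta>0$ such that $V$, $b$ and all weights are integer multiples of $\delta$. We consider only credits that are such multiples, and use induction on the number of unknown states.

Follow an optimal strategy as in Appendix B. If the play ends before any choice at an unknown state, the agent has won. Otherwise (3) holds and the credit is $b-\gamma$. Every drop allowed with root $(v,q')$ is allowed with root $(x,q)$. We may therefore assume that the root is $(v,q)$, with $v$ unknown, $q\ne q_F$, and $J_{pk}(\mathbb T_o;v,q)\le b$ for all $o$.

By induction, credit $b$ wins the game on $\mathbb T_o$ rooted at $(v,q)$. Let $b_o\le b$ be the least winning credit, and let $\sigma_o$ win with it.

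In $\mathbb T$, the agent plays in rounds. Each round starts at $v$ with reference state $q$ and credit at least $b$. On seeing $o$, the agent follows $\sigma_o$ until the play ends or comes back to $v$. Its credit exceeds that of $\sigma_o$ by at least $b-b_o$, so it does not lose during the round.

Suppose the round comes back with reference state $p\ne q_F$, and $\sigma_o$ holds credit $\beta$. This configuration is winning in $\mathbb T_o$. The state $p$ is not dead, since from a dead state the agent can neither finish nor drop, and the weights are positive. As $(v,p)$ is a descendant of $(v,q)$, either $p=q$ or $p=qu$ for a return $(q,u)$. There is no crossing return and no setback, so $q\preceq p$.

- If $q\prec p$, the agent drops to $q$ and has credit at least $V\ge b$.
- If $p=q$, then $\beta\ge b_o$ by minimality, so the agent has credit at least $b$.

In both cases a new round can start, so the agent never loses. ∎

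**Lemma 3.** Number the drops made while the true automaton state is not $q_F$. Let drop $i$ occur at a state labeled $c_i$ and produce the reference state $p_i$. For $i<j$, let $u_{ij}$ be the word read between drops $i$ and $j$.

Just before drop $j$, the reference state is $\preceq p_iu_{ij}$, and the true state is $\succeq p_iu_{ij}$. Hence
$$p_j\prec p_iu_{ij}\neq q_F.\tag{4}$$

Color the pair $i<j$ by $(p_i,c_i,p_j,c_j)$ together with the map $Q\to Q$ induced by $u_{ij}$. The number of colors depends only on $\phi$. By Ramsey's theorem, there is a $K$ such that more than $K$ drops yield $i<j<k$ with all three pairs of the same color.

Then $p_i=p_j=:p$ and $c_i=c_j$. Put $u=u_{ij}$. By (4), $p\prec pu\ne q_F$. So $u$ is non-empty and ends in $c_i$, which makes $(p,u)$ a return. Since $u_{ik}=u_{ij}u_{jk}$, the map induced by $u$ is idempotent, and $pu^t=pu$ for all $t\ge1$. The return is stalling, a contradiction. ∎

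**Proposition 2.** We may assume that $V=J_{pk}(\mathbb T)$ is finite and positive. In the non-deterministic game, the agent follows the strategy of Lemma 2 with $b=V$ until the true automaton state is $q_F$. The reference state cannot reach $q_F$ earlier than that.

The agent is never stuck, and by Lemma 3 it spends at most $(K+1)V$. Since the weights are positive, the play ends. ∎

## Appendix D. Proofs of Lemma 4 and Proposition 3

**Lemma 4.** In the partially-known game, the agent takes $F_1,F_2,\dots$ as long as the states it meets are open. There are three cases.

- If $v_1$ is shut, it takes $Z_0$.
- If $v_{i+1}$ is the first shut state, it takes $B_i$ and then $Z_i$, which is available because $v_i$ is still open.
- If all states are open, it takes $B_m$ and then $Z_m$.

By (2), it completes the task in each case. It pays one toll and visits no state more than twice, so $J_{pk}\le1+2n\eta$.

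In the non-deterministic game, the environment shows $\mathsf{open}_i$ on the first visit to $v_i$ and $\mathsf{shut}_i$ on the second. Taking $Z_i$ on the first visit fails, because $r_iz_i\ne q_F$. The only other play is
$$F_1,\dots,F_{m-1},B_m,\dots,B_1,Z_0.$$
Since $r\ne q_F$, this play does not end before all $m+1$ tolls are paid. If the ladder is fatal, it fails too. ∎

**Proposition 3.** By (1), the automaton state stays constant while the agent crosses a lock.

Suppose $\Psi$ is true. The agent follows the strategy of Lemma 4. On entering a lock at $d_1$, it chooses the existential literals by a winning strategy for $\Psi$. If a literal shows $\mathsf{shut}_i$, the agent treats $v_i$ as shut and leaves by the route offered. It never enters that lock again.

Otherwise, the agent reaches $d_{l+1}$ and treats $v_i$ as open. The visited literals then include all literals of some $D_j$. If it later enters this lock at $e$, it moves to $t_j$. The literal shown there has been visited, so its pattern still contains $Z_i$. Again the agent pays one toll and visits no state more than twice.

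Suppose $\Psi$ is false. On the first passage through each lock, the environment chooses the universal literals by a strategy that falsifies $\Psi$. At each visited literal it shows the pattern containing $\mathsf{open}_i$. Even if the agent leaves early, the visited literals extend to an assignment that falsifies every $D_j$. So every $D_j$ contains an unvisited literal. When the agent enters at $e$ and picks $t_j$, the environment shows such a literal, and shows $\mathsf{shut}_i$ there.

Each lock thus offers $\mathsf{open}_i$ on the first passage and $\mathsf{shut}_i$ on the second. The agent's routes are those of the non-deterministic game in Lemma 4, where no third passage occurs. No state is visited twice, so the environment's behavior is legal in the partially-known game. The lower bounds of Lemma 4 therefore hold for $J_{pk}$. ∎

## Appendix E. Proofs of Theorems 1 and 2

**Theorem 1.** Proposition 1 gives both "if" directions. For the converses, apply Lemma 4 with $2n\eta<1$ to (L1) and (L2), respectively. ∎

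**Theorem 2.** The polynomial-time guarantees follow from (P1) and Propositions 1 and 2.

For membership in PSPACE, note that the environment has no choice between consecutive first visits to unknown states. A repeated position in such a stretch can be cut out. So some optimal strategy makes at most $(n+1)n|Q|$ moves, and a depth-first evaluation of the game tree uses polynomial space.

For hardness, we use Proposition 3 with $\eta=\theta/(2n)$ for a constant $\theta>0$. True formulae then give $J_{pk}\le1+\theta$, and the construction takes polynomial time.

- With (L2), false formulae give infeasible systems. This proves item 1.
- With (L1), false formulae give $J_{pk}\ge2$. Choosing $\theta$ with $(2-\varepsilon)(1+\theta)<2$ proves items 2 and 3.
- With (L3), the locked ladder has $n\le mN$ states, where $N=O(|\Psi|)$ is independent of $m$ and $N\ge4$. Fix an integer $j$ with $(j+1)\varepsilon\ge2$, and take $m=N^j$ and $\theta=1$. Then $n^{1-\varepsilon}\le N^{j-1}\le m/4$. An approximation within $n^{1-\varepsilon}$ returns at most $m/2$ on true formulae and at least $m+1$ on false ones. This proves item 4. ∎

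## Appendix F. Proof of Corollary 1

Take one of the locked ladders above. Let $W=m+1$, or let $W\ge2$ be arbitrary if the ladder is fatal. Fix a word $z^*\in G(q_0L(x_0))$. By (2), such a word exists and is non-empty.

Add a new initial state and a state $g$, both labeled $L(x_0)$, and three exits $E_0,E_1,E_2$ spelling $z^*$. The new initial state has the single pattern $\{x_0,g,E_1\}$, and $\Delta(g)=\{\{E_0\},\{E_2\}\}$. The first edge of $E_j$ has weight $jW+\eta$, and all other new edges have weight $\eta$. With $n$ now counting all states, set $\eta=\theta/(2n)$. By (1), moving to $g$ and taking $E_1$ both complete the task in every environment.

If $\Psi$ is true, moving to $x_0$ guarantees cost at most $1+\theta$, so $R\le1+\theta$.

If $\Psi$ is false, consider the first move of a strategy that always completes the task.

- If it goes to $x_0$ or takes $E_1$, it pays at least $W$ in some environment. It never sees $g$, so we may assume that $g$ offers $E_0$ there. The best response then costs at most $\theta$.
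- If it goes to $g$, it pays at least $2W$ when $g$ offers $E_2$, whereas $E_1$ costs at most $W+\theta$.

Hence $R\ge W-\theta$. In Class II, use (L1) with $\theta$ small. In Class III, use the parameters of Appendix E, with $N$ enlarged by a constant. In Class IV, use (L2) with $\theta=1$ and $W=2^{n+2}$, written in binary. ∎

## Appendix G. Proof of Proposition 4

Write $1$ for the letter $\{a\}$ and $0$ for $\emptyset$. The *count* of a word is its number of maximal blocks of 1s, capped at $k$. The good prefixes of $\phi_k$ are the words of count $k$. For a given last letter, the count determines the automaton state, and $\preceq$ is the order of the counts.

A return never lowers the count. If it raises the count, so does each repetition, until $k$ is reached. The return with $s=0$ and $u=10$ is useful. Thus $\phi_k$ is in Class II and has no setback.

In the credit game, before the task is complete, a move preserves the difference between the true count and the reference count. A drop raises this difference by at least one, and the difference is at most $k-1$. So we may take $K=k-1$, and Proposition 2 gives $J_{nd}\le kJ_{pk}$.

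For hardness, take the ladder with $m=k-1$ and
$$s=00,\quad f_i=10,\quad u_i=0\ \ (i<m),\quad u_m=10,\quad z_i=(10)^{k-i}\ \ (0\le i\le m).$$
For $1\le i\le m$, the state $r_i$ has count $i-1$ and $r_{i+1}u_i$ has count $i$. The state $r$ has count $k-1$. So (2) holds. By Proposition 3, it is PSPACE-hard to distinguish $J_{pk}\le1+\theta$ from $J_{pk}\ge k$, for every fixed $0<\theta<1$. ∎

## References

[1] S. L. Smith, J. Tůmová, C. Belta, D. Rus. Optimal path planning for surveillance with temporal-logic constraints. *Int. J. Robotics Research* 30, 2011.

[2] J. Zhao, K. Zhu, M. Feng, X. Yin. To explore or not to explore: Regret-based LTL path planning in partially-known environments. arXiv:2204.00268.

[3] X. Liang, H. Chan, Y. Liu, Y. Shi, H. Fang. Min-max regret task allocation and planning of heterogeneous multi-robot system in partially known environments. arXiv:2607.13403.

[4] J. Marcinkowski, T. Truderung. Optimal complexity bounds for positive LTL games. *CSL*, 2002.

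[5] T. Colcombet, N. Fijalkow, F. Horn. Playing safe, ten years later. arXiv:2212.12024.

[6] P. Bouyer, N. Fijalkow, M. Randour, P. Vandenhove. How to play optimally for regular objectives? arXiv:2210.09703.

[7] H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.

[8] J. Křetínský, T. Meggendorfer, M. Weininger. Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes. arXiv:2207.13660.

[9] O. Kupferman, N. Shenwald. Positional-player games. *MFCS*, 2025.

[10] C. H. Papadimitriou, M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.

[11] P. Hunter, G. A. Pérez, J.-F. Raskin. Reactive synthesis without regret. arXiv:1504.01708.

[12] G. Bagan, A. Bonifati, B. Groz. A trichotomy for regular simple path queries on graphs. arXiv:1212.6857.

[13] O. Kupferman, M. Y. Vardi. Model checking of safety properties. *Formal Methods in System Design* 19, 2001.

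[14] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[15] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems* 43, 2008.

[16] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
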